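# HOW MANY PRODUCTS DOES A BILINEAR RELAXATION NEED?

Claude

*Autonomous unpublished manuscript*

Before the branch-and-bound method of Al-Khayyal and Falk can be applied to a term $x^TAy$, the term must be written as a sum of products of linear functions. Each product is then replaced by its convex envelope. We study the sum of the envelope errors when $A$ is a nonsingular $n\times n$ matrix and at most $k\ge n$ products are allowed. In the worst case, the best such sum exceeds the best one with unrestricted $k$ by the factor $1+n/\sqrt{k-n+n^{2/3}}$, up to a multiplicative $O(\log n)$. In particular, there are bilinear programs whose first relaxation is exact with $n^2$ products, while every change of coordinates gives a bound that is off by a factor of at least a constant times $n^{2/3}/\log n$. The examples are random polytopes with $O(n^3)$ facets.

**Introduction.** Consider the bilinear program

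$$\text{minimize } x^TAy\quad\text{subject to } x\in X,\ y\in Y, \tag{1}$$

where $X$ and $Y$ are convex bodies in $\mathbb R^n$ and $A$ is nonsingular.

Al-Khayyal and Falk [1] treat objectives whose nonconvex part is an inner product, bounding each of its terms by the convex envelope over a rectangle (see also McCormick [14]). In their last section they reduce a general matrix to this case by a change of coordinates, such as $z=Ay$ or the singular value decomposition. They recommend tight bounds on the new variables, and note that the number of envelopes and branching indices is then only the rank of $A$. This leaves open how good the best coordinates are, and how much is gained by using more products than the rank.

Sherali and Alameddine [17] obtain stronger bounds by multiplying constraints in pairs. Boland et al. [3] compare the monomial-by-monomial relaxation on a box with the convex hull. Fampa and Lee [6] strengthen the relaxation of a general bilinear form by cuts. Hladík, Hartman and Zamani [10] optimize the factorization in the related problem of maximizing a convex quadratic form.

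The question also belongs to Banach space theory, since the best error with unrestricted length is a nuclear norm. Pełczyński and Tomczak-Jaegermann [15] showed that attaining this norm exactly can require the order of $n^2$ terms. Tomczak-Jaegermann [21] and Johnson and Schechtman [12] studied the approximate computation of summing norms with few vectors. We know of no earlier determination of the loss in the nuclear norm as a function of $n$ and $k$.

In this paper we determine that loss for all $k\ge n$, up to one logarithm. The upper bound uses volume sampling, as in Avron and Boutsidis [2]. The lower bound uses the random polytopes of Gluskin [8] and Maurey's sparsification [16]. The idea of combining such polytopes with small singular values is due to Szarek [18]. His bound on the Banach–Mazur distance to the cross-polytope was improved by Tikhomirov [20] and, through an inverse-trace estimate, to the exponent $5/8$ by Friedland [7]; see also Hmadi [11]. Our problem needs two further ingredients. One is that the two factors of a short factorization cannot both have sparse approximations. The other is a sharper inverse-trace estimate, which we prove by deleting coefficients one at a time.

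**The problem.** A *factorization with $k$ terms* is an identity $A=\sum_{j=1}^k p_jq_j^T$, that is,
$$x^TAy=\sum_{j=1}^k (p_j^Tx)(q_j^Ty).$$
Zero terms are allowed. The case $k=n$ consists exactly of the coordinate changes that turn $x^TAy$ into an inner product.

On a rectangle $[\underline s,\bar s]\times[\underline t,\bar t]$, the product $st$ exceeds its convex envelope by
$$\min\{(s-\underline s)(t-\underline t),\ (\bar s-s)(\bar t-t)\} \tag{2}$$
[1, Theorem 2]. This is largest at the center, where it equals the product of the half-widths. Accordingly, put
$$\|p\|_X=\tfrac12\Big(\max_{x\in X}p^Tx-\min_{x\in X}p^Tx\Big),$$
and call $\sum_j\|p_j\|_X\|q_j\|_Y$ the *weight* of the factorization.

With the tightest bounds on the new variables, the relaxation underestimates $x^TAy$ by at most the weight. This remains true under joint constraints, with $X$ and $Y$ the projections of the feasible set. If $X=-X$ and $Y=-Y$, the relaxed objective is convex and even, so it is minimized at the origin. In that case *the first lower bound for (1) is exactly minus the weight.*

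Let $\nu_k(A)$ be the least weight with $k$ terms, and let $\nu(A)=\min_k\nu_k(A)$. The matrix $A/\nu(A)$ is a boundary point of the convex hull of $\{pq^T:\|p\|_X,\|q\|_Y\le1\}$. Hence $\nu=\nu_{n^2}$ by Carathéodory's theorem.

For symmetric polytopes $X=\{x:|u_i^Tx|\le1\}$ and $Y=\{y:|v_j^Ty|\le1\}$, the number $-\nu(A)$ is also the bound obtained by multiplying each constraint of $X$ by each constraint of $Y$ and linearizing. Indeed, symmetry allows $x=y=0$ in that linear program, and the claim is then linear programming duality.

Write
$$\lambda(n,k)=\frac{n}{\sqrt{k-n+n^{2/3}}}.$$

THEOREM 1. *For all convex bodies $X,Y\subset\mathbb R^n$, all nonsingular $A$ and all $k\ge n$,*
$$\nu_k(A)\le\big(1+4\lambda(n,k)\big)\,\nu(A).$$

THEOREM 2. *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$ there are a nonsingular $A$ and a polytope $X=Y=-X\subset\mathbb R^n$ with at most $4n^3$ facets such that (1) has value $-1$, $\nu(A)=1$, and*
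$$\nu_k(A)\ge c\,\lambda(n,k)/\log n\qquad\text{for all }k\ge n.$$
*More generally, let $H,H'$ be subspaces of codimension at most $m\le cn$. Then every factorization with $k$ terms has weight at least $c\lambda(n,k+m)/\log n$ with respect to $X\cap H$ and $X\cap H'$.*

Up to the logarithm, the worst loss is thus $n^{2/3}$ with $n$ products and $n^{1/2}$ with $2n$ products. A bounded loss can require $\Omega(n^2/\log^2 n)$ products.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_*$ the sum of the singular values.

**Short factorizations.** We begin with a form of the volume sampling bound.

LEMMA 1. *Let $p$ be a finitely valued random vector in $\mathbb R^n$ with $\mathbb E\,pp^T=I$. For each $t\ge1$ there is an $n\times t$ matrix $V$ of rank $\rho=\min(t,n)$, whose columns are values of $p$, such that the rows $w_j^T$ of its pseudoinverse $V^+$ satisfy*
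$$\sum_j|w_j|\le\sqrt{t\rho/(|t-n|+1)}.$$

PROOF. Draw the columns independently, and let $e_i$ be the $i$th elementary symmetric function of the eigenvalues of $VV^T$. The Cauchy–Binet formula gives $\mathbb E\,e_i=i!\binom ti\binom ni$. So some outcome has $e_\rho>0$ and
$$|V^+|^2=\frac{e_{\rho-1}}{e_\rho}\le\frac{\mathbb E\,e_{\rho-1}}{\mathbb E\,e_\rho}=\frac{\rho}{|t-n|+1}.$$
Now apply the Cauchy–Schwarz inequality. ∎

PROOF OF THEOREM 1. We may assume $n\ge2$ and $\nu(A)=1$. Then $A=\mathbb E\,pq^T$ for a finitely valued random pair with $\|p\|_X=\|q\|_Y=1$. Since $A$ is nonsingular, we can choose coordinates in which $\mathbb E\,pp^T=\mathbb E\,qq^T=I$. The identities $w=\mathbb E(w^Tp)p=\mathbb E(w^Tq)q$ and $A^Tw=\mathbb E(w^Tp)q$ give
$$\|w\|_X\le|w|,\qquad \|w\|_Y\le|w|,\qquad\|A^Tw\|_Y\le|w|.$$
Therefore any identity $I=\sum v_jw_j^T$ yields a factorization $A=\sum v_j(A^Tw_j)^T$ of weight at most $\sum\|v_j\|_X|w_j|$. Write $\lambda=\lambda(n,k)$.

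If $k-n\le n^{2/3}$, use Lemma 1 with $t=n-d$, where $d=\lfloor n^{2/3}\rfloor$. Complete $VV^+$ to the identity with $d$ orthonormal vectors. This gives $n$ terms, of total weight at most $n/\sqrt{d+1}+d\le2n^{2/3}\le4\lambda$.

If $n^{2/3}<k-n\le2n$, take $t=k$. Then $VV^+=I$, and the weight is at most $\sqrt3\,n/\sqrt{k-n}\le4\lambda$.

If $k>3n$, take $t=2n$ and put $k'=k-2n$. Reweight the law of $(p,q)$ by the density $\phi=(1+|q|^2/n)/2$. Let $\hat A$ be the average of $pq^T/\phi$ over $k'$ independent samples from the new law. It has mean $A$, and its $k'$ terms have expected weight $1$. Since $|q|^2/\phi\le2n$,
$$\mathbb E\,|(A-\hat A)^Tw|^2\le 2n|w|^2/k'.$$
With $v_j$ the columns of $V$, write $A-\hat A=\sum_{j=1}^{2n}v_j((A-\hat A)^Tw_j)^T$. These terms have expected weight at most $\sqrt{2n/k'}\sum|w_j|\le2n/\sqrt{k'}\le4\lambda$. ∎

**Lower bound proof.** From here on $n$ is large and $\ell=\log n$. The letters $c$ and $K$ denote small and large positive absolute constants, which may change from line to line. A *Gaussian matrix*, whatever its shape, has independent $N(0,1/n)$ entries. "With high probability" means with probability tending to $1$.

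Let $U$ be an $n\times N$ Gaussian matrix, $N=n^3$, with columns $u_i$. With high probability all $|u_i|\le2$, and we intersect every event below with this one. Put $X_U=\{x:|u_i^Tx|\le1\text{ for all }i\}$ and
$$\|p\|_U=\|p\|_{X_U}=\min\{\|\gamma\|_1:U\gamma=p\}.$$
The columns of matrices $P,Q$ are written $p_j,q_j$.

THEOREM 3. *With high probability the following holds for all $k\ge n$ and $0\le m\le cn$. If $P,Q$ are $n\times k$ matrices with $\operatorname{rank}(PQ^T-I)\le m$, then*
$$\sum_j\|p_j\|_U\|q_j\|_U\ge c\,n\,\lambda(n,k+m)/\ell.$$

Singular values are listed in decreasing order, and $\sigma_t=\sigma_{\lceil t\rceil}$ for real $t>0$. Let $\tau_t(M)=(\sum_{i>t}\sigma_i(M)^2)^{1/2}$, the distance from $M$ to the matrices of rank at most $t$. We use freely
$$\sigma_{s+t}(M+E)\le\sigma_s(M)+\sigma_t(E),\qquad \sigma_{s+t}(ME)\le\sigma_s(M)\sigma_t(E),$$
$$\tau_{s+t}(M+E)\le\tau_s(M)+\tau_t(E),\qquad\sigma_t(M)\le|M|/\sqrt t,\qquad\tau_t(M)\le\|M\|_*/\sqrt t.$$

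We need four known facts.

(G1) A $1$-Lipschitz function of a Gaussian matrix falls $t$ below its median with probability at most $e^{-nt^2/2}$ [5].

(G2) For independent standard normal $g_i$ and $w_i\ge0$, we have $\sum w_ig_i^2\le2\sum w_i+3t\max w_i$ with probability at least $1-e^{-t}$ [13, Lemma 1].

(G3) If $G$ is Gaussian with $h$ columns and $M$ is fixed, then $\mathbb E\|MG\|\le(|M|+\sqrt h\,\|M\|)/\sqrt n$ [9].

(G4) If $G$ is $t\times t$ with independent standard normal entries and $1\le d\le t/2$, then $\sigma_{t+1-d}(G)\le Kd/\sqrt t$ with probability at least $1-Ke^{-cd^2}$ [19].

Let $\mathcal S(T)$ be the set of matrices with $N$ rows, at most $n^2$ columns and at most $T$ nonzero entries, each a multiple of $n^{-20}$ of size at most $n^{10}$. For $T\ge1$ it has at most $e^{KT\ell}$ members. Rounding entries toward zero to this grid changes the quantities estimated below by $O(n^{-5})$, which is absorbed in the constants.

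To *sparsify* a vector $\gamma$ with step $\delta$, move each entry independently to one of the two adjacent multiples of $\delta$, preserving its mean. The result $\gamma'$ satisfies
$$\mathbb E\,|U(\gamma'-\gamma)|^2\le4\delta\|\gamma\|_1,\qquad \mathbb E\,\#\operatorname{supp}\gamma'\le\|\gamma\|_1/\delta. \tag{3}$$

LEMMA 2. *There is an absolute $\kappa>0$ with the following property. Let $M$ be fixed, let $1\le h\le n$, and let $G$ be Gaussian with between $n/20$ and $n$ columns. Then $\tau_{\kappa h}(MG)\ge\kappa\tau_h(M)$ with probability at least $1-e^{-\kappa nh}$.*

PROOF. Obtain $\tilde M$ by lowering to $\sigma_h(M)$ every singular value that exceeds it. Then $\tilde M$ is a contraction times $M$, with $|\tilde M|\ge\tau_h(M)$ and $\|\tilde M\|\le|\tilde M|/\sqrt h$. We may normalize $|\tilde M|=1$.

The variable $|\tilde MG|^2$ has mean at least $1/20$ and variance at most $2/n$. By (G3), $\mathbb E\|\tilde MG\|\le2/\sqrt h$. So with probability above $1/2$ we have $|\tilde MG|\ge1/5$ and $\|\tilde MG\|\le5/\sqrt h$. For small $\kappa$, the median of $\tau_{\kappa h}(\tilde MG)$ is therefore at least $1/6$. This function of $G$ is $h^{-1/2}$-Lipschitz, and (G1) applies. ∎

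The next lemma settles the case in which $k$ is not close to $n$.

LEMMA 3. *With high probability, for all $k\ge n$ and all $n\times k$ matrices with $\operatorname{rank}(PQ^T-I)\le cn$, the sum $W=\sum\|p_j\|_U\|q_j\|_U$ is at least $cn^2/\sqrt{k\ell}$.*

PROOF. We first show that for a fixed $N\times N$ matrix $M$ of rank at most $k$,
$$\tau_{cn}(UMU^T-I)\ge cn/\sqrt k\quad\text{with probability at least }1-e^{-cn^2}. \tag{4}$$
Let $M=\sum\sigma_iv_iw_i^T$ be a singular value decomposition. Put $h=\lceil n/8\rceil$ and $\tilde\sigma_i=\min(\sigma_i,\sigma_h)$.

Suppose $\sum\tilde\sigma_i\le n/200$. Then $\sigma_h\le1/25$. Let $M'=\sum_{i>h}\sigma_iv_iw_i^T$. By (G2), with probability at least $1-2e^{-n^2}$,
$$\|UM'U^T\|_*\le\tfrac12\sum_{i>h}\sigma_i(|Uv_i|^2+|Uw_i|^2)\le n/4.$$
Then $\sigma_{n/2}(UM'U^T)\le1/2$. As $M-M'$ has rank at most $h$, it follows that $\sigma_{n/4}(UMU^T-I)\ge1/2$. This gives (4) because $k\ge n$.

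Suppose instead that $\sum\tilde\sigma_i>n/200$. Then $\tau_{h/2}(M)^2\ge\frac12\sum\tilde\sigma_i^2\ge cn^2/k$. Split the rows of $U$ into two nearly equal parts $U_1,U_2$. The matrix $U_1MU_2^T$ is a block of $UMU^T-I$, and two applications of Lemma 2 give (4).

Now put $T=\epsilon n^2/\ell$. For a small absolute $\epsilon$, a union bound shows that with high probability the inequality in (4) holds for all $n\le k\le T$ and all $M=\Gamma\Delta^T$, where $\Gamma,\Delta\in\mathcal S(8T)$ have $k$ columns.

Let $P,Q$ be given. Since $n/2\le\|PQ^T\|_*\le4W$, the lemma holds if $k>T$. So assume $k\le T$ and $W\le n^2$. Rescale the pairs so that $\|p_j\|_U=\|q_j\|_U=\alpha_j$, replacing both vectors by zero if their product vanishes. For each nonzero pair, sparsify optimal coefficient vectors of $p_j$ and $q_j$ independently, with step $\min(\alpha_j,W/(T\alpha_j))$.

By (3), each of the resulting matrices $\Gamma,\Delta$ has at most $k+T\le2T$ nonzero entries on average. Each column error has mean zero and mean square at most $4W/T$. By independence,
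$$\mathbb E\,|U\Gamma\Delta^TU^T-PQ^T|^2\le\sum_j\Big(\frac{32\alpha_j^2W}{T}+\frac{16W^2}{T^2}\Big)\le\frac{48W^2}{T}.$$
Markov's inequality and rounding give $\Gamma,\Delta\in\mathcal S(8T)$ with error at most $15W/\sqrt T$. Since $\operatorname{rank}(PQ^T-I)\le cn$, (4) shows that this error is at least $cn/\sqrt k$. ∎

We turn to $k$ close to $n$. We first show that two large subspaces with sparse approximations cannot be orthogonal. Write $\|P\|_{U,1}=\sum_j\|p_j\|_U$.

LEMMA 4. *There is $c_0>0$ such that with high probability the following holds for all integers $\sqrt n\le h\le n/100$. Let $P$ have at most $2n$ columns and $Z$ have $h$ columns, with*
$$\sigma_{n/4}(P)\ge1,\qquad\sigma_{h/2}(Z)\ge1,\qquad\|P\|_{U,1},\ \|Z\|_{U,1}\le c_0h\sqrt{n/\ell}.$$
*Then $\operatorname{rank}(P^TZ)>c_0h$.*

PROOF. Let $G_1,G_2$ be independent Gaussian matrices with $n$ rows, having $\lceil n/20\rceil$ and $\lceil h/6\rceil$ columns. Apply (G3), and apply Lemma 2 twice starting from an identity matrix. With probability above $1/2$ we get
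$$\|G_1\|,\|G_2\|\le10,\qquad\tau_{2c_1h}(G_1^TG_2)\ge c_1\sqrt h$$
for an absolute $c_1>0$. Let $F$ be the distance from $(G_1,G_2)$ to the pairs $(H_1,H_2)$ with $\operatorname{rank}(H_1^TH_2)\le c_1h$. On this event, expanding the product at a nearest pair gives
$$c_1\sqrt h\le20F+F^2/\sqrt{c_1h}.$$
So the median of $F$ is at least $2c_2\sqrt h$ for an absolute $c_2>0$, and by (G1),
$$\Pr(F\le c_2\sqrt h)\le e^{-c_2^2nh/2}. \tag{5}$$

Let $\epsilon$ be a small constant, and put $T=\epsilon nh/\ell$ and $c_0=\min(c_1,\epsilon^{3/2}/4)$. Suppose $P,Z$ violate the lemma. Sparsifying with step $c_0h\sqrt{n/\ell}/T$ gives $\Gamma,\Delta\in\mathcal S(3T)$ with
$$|U\Gamma-P|\le\epsilon\sqrt h,\qquad|U\Delta-Z|\le\epsilon\sqrt h.$$
In particular $\sigma_{n/5}(U\Gamma)\ge1/2$ and $\sigma_{h/3}(U\Delta)\ge1/2$. We bound the probability that a fixed pair $\Gamma,\Delta$ arises in this way.

Let $\Pi,\Pi'$ be the orthogonal projections onto their column spaces. By (G2), $|U\Pi|^2\le7n$ and $|U\Pi'|^2\le5h$, except with probability $2e^{-nh}$. Outside this exception the pair can arise only if
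$$\sigma_{n/10}(\Gamma)\ge1/20,\qquad\sigma_{h/6}(\Delta)\ge1/20.$$
For such a pair, choose fixed matrices $V_1,V_2$ of norm at most $20$, with $\lceil n/20\rceil$ and $\lceil h/6\rceil$ columns, so that the columns of $\Gamma V_1$ and $\Delta V_2$ together are orthonormal. Then $U\Gamma V_1$ and $U\Delta V_2$ are independent Gaussian matrices. As a pair they lie within $40\epsilon\sqrt h$ of $(PV_1,ZV_2)$. If $40\epsilon\le c_2$, this is the event in (5).

There are at most $e^{K\epsilon nh}$ pairs. For small $\epsilon$, a union bound over the pairs and over $h$ finishes the proof. ∎

It follows that if one factor is large, the other is small outside a few directions. The column selection in the proof is a simple form of restricted invertibility [4].

LEMMA 5. *There is $K_0$ such that the following holds on the event of Lemma 4. Let $P,Q$ be $n\times k$ with $k\le2n$. Suppose $\sum\|p_j\|_U^2$ and $\sum\|q_j\|_U^2$ are at most $nL$, where $L>0$. Let $\sqrt n\le h\le n/100$ be an integer with*
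$$\operatorname{rank}(P^TQ-I_k)\le c_0h,\qquad\sigma_{n/3}(P)\ge K_0\sqrt{nL\ell}/h.$$
*Then $\tau_{16h}(Q)^2\le K_0L\ell$.*

PROOF. Suppose not. Lower to $\sigma_{16h}(Q)$ every larger singular value of $Q$, obtaining $\tilde Q=RQ$ with $\|R\|\le1$. Then $b=|\tilde Q|^2>K_0L\ell$ and $\|\tilde Q\|^2\le b/(16h)$.

The indices with $|\tilde q_j|^2\ge b\|q_j\|_U^2/(2nL)$ carry at least half of $b$. Draw $h$ of them independently, with probabilities proportional to $|\tilde q_j|^2$. The second moment matrix of $\tilde q_j/|\tilde q_j|$ has norm at most $1/(8h)$. So for some outcome, the Gram matrix of these $h$ unit vectors has squared distance at most $h/8$ from the identity. At least half of its eigenvalues are then at least $1/4$.

Let $Z$ have the columns $2q_j/|\tilde q_j|$ for the drawn indices. Then $\sigma_{h/2}(Z)\ge1$ and $\|Z\|_{U,1}\le2h\sqrt{2nL/b}$. Let $P'$ be $P/\sigma_{n/3}(P)$ with the drawn columns deleted. Then $\sigma_{n/4}(P')\ge1$ and $\|P'\|_{U,1}\le n\sqrt{2L}/\sigma_{n/3}(P)$.

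For large $K_0$, Lemma 4 applies to $P'$ and $Z$. But $P'^TZ$ consists of rescaled columns of an off-diagonal block of $P^TQ-I_k$. Its rank is therefore at most $c_0h$, a contradiction. ∎

The last lemma says that a nearly square matrix with short columns has many small singular values, however it is chosen after $U$ is seen.

LEMMA 6. *There are $c$ and $K_1$ such that with high probability the following holds. Let $r$ be an integer with $K_1(n\ell)^{2/3}\le r\le cn$, let $n\le k\le n+r$, and put $\eta=K_1r/n$. Every $n\times k$ matrix $P$ with $\sum\|p_j\|_U^2\le n$ satisfies*
$$\theta(P):=\sum_{i=1}^n\frac{\eta^2}{\sigma_i(P)^2+\eta^2}\ge r.$$

PROOF. The constants $K$ in this proof do not depend on $K_1\ge1$. Put $T_0=\lceil r^2/\ell\rceil$.

*Step 1: sparse matrices.* With high probability, the following hold for all admissible $r,k$, all $T\ge T_0$, and all $P=U\Gamma$ where $|\Gamma|^2\le3n$ and $\Gamma$ has at most $T$ nonzero entries:

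(a) If $T=T_0$, then $\theta(P)>6r$.

(b) For every set $J$ of $r$ indices,
$$\eta^2\sum_{i\in J}u_i^T(PP^T+\eta^2I)^{-1}u_i\le K\big(r\theta(P)+T\ell\big)/n.$$

For (a), fix $\Gamma$. Then $U\Gamma$ has the singular values of $G\operatorname{diag}(\sigma_j(\Gamma))$ with $G$ an $n\times k$ Gaussian matrix, and $\sigma_j(\Gamma)\le\sqrt6$ for $j>n/2$. Project columns $\lfloor n/2\rfloor+1,\dots,n$ of $G$ onto the orthogonal complement of the preceding ones. This gives a square Gaussian matrix, to which we apply (G4). Imposing orthogonality to the last $k-n$ columns costs at most $r$ more dimensions. So with probability at least $1-Ke^{-cd^2}$, at least $d-r$ singular values of $U\Gamma$ are at most $Kd/n$.

Take $d\ge15r$ to be a large enough constant multiple of $r$ for a union bound over the $e^{Kr^2}$ members of $\mathcal S(T_0)$. For large $K_1$ we get $\theta\ge(d-r)/2\ge7r$ on the grid, and (a) follows.

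For (b), fix $\Gamma$ and $J$. Let $\Pi$ project $\mathbb R^k$ onto the common kernel of the rows of $\Gamma$ indexed by $J$. The matrix $R=\eta^2(P\Pi P^T+\eta^2I)^{-1}$ is independent of $(u_i)_{i\in J}$. It dominates $\eta^2(PP^T+\eta^2I)^{-1}$, has norm at most $1$, and has trace at most $\theta(P)+r$. Apply (G2) conditionally on $R$ with $t=KT\ell$, and take a union bound. Since $r^2\le T\ell$, this gives (b).

*Step 2: a penalized problem.* Put $\mu=r/n\le\eta$. For an $N\times k$ matrix $\Gamma=(\gamma_{ij})$, let $P=U\Gamma$, $\alpha_j=\sum_i|\gamma_{ij}|$, and
$$f(\Gamma)=\log\frac{\det(PP^T+2\eta^2I)}{\det(PP^T+\eta^2I)},\qquad\Phi(\Gamma)=f(\Gamma)+\mu\sum_j\alpha_j^2.$$
Then $\theta(P)/2\le f(\Gamma)\le\theta(P)$. Let $\varphi(T)$ be the minimum of $\Phi$ over matrices with at most $T$ nonzero entries. It is attained because $\Phi$ is coercive. If the lemma fails, then $\varphi(Nk)\le2r$. We shall prove that
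$$T>T_0,\quad\varphi(T)\le3r\quad\Longrightarrow\quad\varphi(T-1)\le\varphi(T)+\frac{Kn^2\ell}{r^2T}. \tag{6}$$
The increments sum to at most $Kn^2\ell^2/r^2$, which is at most $r$ for large $K_1$. Hence $\varphi(T_0)\le3r$. A minimizer then has $|\Gamma|^2\le3n$ and $\theta\le6r$, contrary to (a).

*Step 3: deleting one entry.* Let $\Gamma$ attain $\varphi(T)\le3r$. We may assume it has exactly $T$ nonzero entries. We have $\theta(P)\le6r$ and $\sum\alpha_j^2\le3n$. With $S=PP^T+2\eta^2I$, put
$$\xi_i=u_i^TS^{-1}u_i,\qquad\zeta_j=1-p_j^TS^{-1}p_j\ge0,\qquad g=u_i^TS^{-1}p_j.$$
By the determinant formula for a rank-two update, adding $t$ to $\gamma_{ij}$ multiplies $\det S$ by
$$(1+tg)^2+t^2\xi_i\zeta_j.$$
In the same way it multiplies $\det(PP^T+\eta^2I)$ by at least $(1+t\tilde g)^2$, with equality to first order in $t$. Here $\tilde g=u_i^T(PP^T+\eta^2I)^{-1}p_j$, and $|\tilde g|\le|u_i|/(2\eta)\le1/\eta$.

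Call an entry $\gamma=\gamma_{ij}$ *small* if $0<|\gamma|\le\eta/2$. For such an entry, $\omega=1-\gamma\tilde g$ satisfies $\omega\ge1/2$ and $1/\omega\le1+2|\gamma|/\eta$. Stationarity of $\Phi$ in this entry gives
$$1-\gamma g=\omega+\mu\alpha_j|\gamma|.$$
Setting the entry to zero therefore raises $f$ by at most
$$\log\Big[\Big(1+\frac{\mu\alpha_j|\gamma|}{\omega}\Big)^2+\frac{\gamma^2\xi_i\zeta_j}{\omega^2}\Big]\le2\mu\alpha_j|\gamma|+4\alpha_j\gamma^2+4\xi_i\zeta_j\gamma^2.$$
The penalty changes by $-2\mu\alpha_j|\gamma|+\mu\gamma^2$. So $\Phi$ rises by at most
$$D_{ij}=\gamma_{ij}^2\,(4\xi_i\zeta_j+4\alpha_j+1).$$

*Step 4: some deletion is cheap.* Put $w_i=\sum_j\alpha_j|\gamma_{ij}|$, so that $\sum w_i\le3n$. Deleting the whole $i$th row of $\Gamma$ lowers the penalty by at least $\mu w_i$. It changes $P$ by rank at most one. Since $f$ sums a monotone function of the singular values with range in $[0,\log2]$, interlacing shows that $f$ changes by at most $1$. Minimality therefore gives $w_i\le n/r$. By (b),
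$$\sum_iw_i\xi_i\le\frac{3n}{r}\max_{\#J=r}\sum_{i\in J}\xi_i\le\frac{KT\ell}{r\eta^2}.$$
Also $\sum_j\zeta_j=k-n+2\eta^2\operatorname{tr}S^{-1}\le13r$. The Cauchy–Schwarz inequality now gives
$$\sum_{i,j}\sqrt{D_{ij}}\le2\Big(\sum_iw_i\xi_i\Big)^{1/2}\Big(\sum_j\zeta_j\Big)^{1/2}+\sum_j\alpha_j(1+2\alpha_j)\le\frac{Kn\sqrt{T\ell}}{r}.$$
At most $2\sum\alpha_j/\eta\le5n^2/r\le T/2$ nonzero entries fail to be small. Hence some small entry has $D_{ij}\le Kn^2\ell/(r^2T)$. This proves (6). ∎

PROOF OF THEOREM 3. Put $s=k-n+m$, and write the sum in the theorem as $nL$. If $s\ge n/\ell$, then $k\le2s\ell$ and Lemma 3 suffices. If $L>n^{2/3}/\ell$, there is nothing to prove. So assume $s<n/\ell$ and $L\ell\le n^{2/3}$. Rescale so that $\|p_j\|_U=\|q_j\|_U$ for all $j$.

Both $PQ^T$ and $QP^T$ fix a subspace of dimension at least $n-m$ pointwise. The map $P^T$ sends the second subspace injectively to fixed vectors of $P^TQ$. Consequently
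$$\operatorname{rank}(P^TQ-I_k)\le s,\qquad\sigma_i(P)\sigma_j(Q)\ge1\quad\text{whenever } i+j\le n-m. \tag{7}$$
Exchanging $P$ and $Q$ if necessary, we may assume $\sigma_{n/3}(P)\ge1$.

Apply Lemma 5 with $h=\lfloor n/100\rfloor$. It gives $\sigma_{n/3}(Q)^2\le KL\ell/n$, so by (7),
$$\sigma_{n/3}(P)\ge c\sqrt{n/(L\ell)}.$$
With this improved bound, Lemma 5 applies again with $h=\lceil K(s+n^{2/3})\rceil$. For this $h$ it gives $\tau_{16h}(Q)^2\le K_0L\ell$.

Finally, apply Lemma 6 to $P/\sqrt L$ with $r=\lceil K(h+(n\ell)^{2/3})\rceil$, which is $o(n)$. Bound the last $16h+m+1$ terms of $\theta$ by $1$, and the others by means of (7). This gives
$$r\le16h+m+1+\eta^2L\,\tau_{16h}(Q)^2\le\frac r2+\frac{Kr^2L^2\ell}{n^2}.$$
Thus $L\ge cn/\sqrt{r\ell}$. Since $r\le K\ell(s+n^{2/3})$, the theorem follows. ∎

**The example.** One extra coordinate turns $X_U$ into a program on which a long factorization is exact.

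PROOF OF THEOREM 2. Put $d=n-1$ and $N=d^3$, and take $U$ as in Theorem 3 in dimension $d$. Let $B=(d/N)UU^T$. By the standard bounds on extreme Gaussian singular values [5], we may also assume $\|B-I\|\le K/d$.

For $x\in X_U$ we have $x^TBx\le d$. Together with $|u_i|\le2$, this gives $|q|/2\le\|q\|_U\le2\sqrt d\,|q|$ for all $q$. Hence, for large $d$,
$$\|B^{-1}q\|_U\le2\|q\|_U. \tag{8}$$

Define
$$X=\{(x_0,x)\in\mathbb R\times\mathbb R^d:\ |x_0\pm u_i^Tx|\le1,\ i=1,\dots,N\},\qquad A=\begin{pmatrix}1&0\\0&B/d\end{pmatrix}.$$
The objective equals
$$\frac1{2N}\sum_{i=1}^N\ \sum_{e=\pm1}(x_0+e\,u_i^Tx)(y_0+e\,u_i^Ty).$$
This factorization has weight $1$, and the objective equals $-1$ at the points $(1,0)$ and $(-1,0)$. So the optimal value is $-1$ and $\nu(A)=1$.

Now take any factorization with $k$ terms, of weight $W$ with respect to $X\cap H$ and $X\cap H'$. Restricting it to $x_0=y_0=0$ gives a factorization of $B/d$. Restrict its linear functions further to the subspaces $\{x:(0,x)\in H\}$ and $\{y:(0,y)\in H'\}$. Extend them back to $\mathbb R^d$ without increasing their norms, by the Hahn–Banach theorem. We obtain $d\times k$ matrices $P,Q$ with
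$$\sum_j\|p_j\|_U\|q_j\|_U\le W,\qquad\operatorname{rank}(PQ^T-B/d)\le2m.$$
Apply Theorem 3 to $P$ and $dB^{-1}Q$, and use (8). This gives $2dW\ge c\,d\,\lambda(d,k+2m)/\log d$, which is the assertion. ∎

The loss cannot be repaired by a few branchings.

COROLLARY. *Apply branch-and-bound to the program of Theorem 2, with each branching splitting the range of one linear function of $x$ and one of $y$. Bound each node by the envelopes of a factorization with at most $k$ terms, which may be chosen anew at that node, over any rectangles valid for the node's feasible set. If $n\le k\le cn^2/\log^2n$, a tree that certifies the lower bound $-2$ has depth at least $cn$. With a suitable factorization having $n^2$ terms, the first node certifies the optimal value $-1$.*

PROOF. Follow a path of nodes containing the origin. The node at depth $m$ contains $(X\cap H)\times(X\cap H')$, where $H$ and $H'$ are the common kernels of the functions branched on so far. By (2), its relaxed objective at the origin is at most minus the weight with respect to these sections. For $m\le cn$, Theorem 2 shows that this weight exceeds $2$. The last statement follows from $\nu_{n^2}(A)=\nu(A)=1$. ∎

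**Extensions.** Padding $A$ with zero rows and columns carries the lower bound over to rectangular matrices of rank $n$. It therefore applies to all the rank-revealing decompositions proposed in [1].

Theorem 1 does not extend in the same way, with the rank $\rho$ in place of the dimension. A standard example shows this. Let the columns of $Z$ form a $1/2$-net of the unit sphere in $\mathbb R^\rho$, let $A=Z^TZ$, and let $X=Y$ be the unit ball of the $\ell_1$ norm. Grothendieck's inequality bounds $\nu(A)$ by a constant. A factorization with $\rho$ terms has $p_j=Z^Ta_j$ and $q_j=Z^Tb_j$ with $\sum a_jb_j^T=I$. Its weight is at least $\frac14\sum|a_j||b_j|\ge\rho/4$.

Two questions remain open. We have not determined the correct power of the logarithm between Theorems 1 and 2. Also, the Corollary bounds only the depth of the tree, and we do not know whether every short factorization of our example forces a superpolynomial number of nodes.
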